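# LIMIT LAWS FOR WEIGHTED $L_p$ DISTANCES BETWEEN THE SPECTRUM OF A RANDOM MATRIX AND THE SEMICIRCLE LAW

Claude

*Autonomous unpublished manuscript*

> Weighted $L_p$ functionals of the spectral empirical and quantile processes are studied for Gaussian $\beta$-ensembles and for Wigner matrices with subexponential entries. For regular weights of order $s^{-\nu}$ at the endpoints, the limit is an integrated Wick square if $\nu<1$, normal if $\nu=1$ and $p>1$, and a sum of two Airy integrals if $\nu>1$. This gives the limit law of the $p$-Wasserstein distance to the semicircle law for all $1\le p<\infty$, with a transition at $p=3$.

*Key words and phrases.* Weighted empirical processes, random matrices, Wasserstein distance, log-correlated fields, Airy point process.

## 1. Introduction

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of a random matrix and let $N(x)=\#\{i:\lambda_i\le x\}$. Write $F$ for the semicircle distribution function, $\rho(x)=(2\pi)^{-1}(4-x^2)_+^{1/2}$ for its density and $Q$ for its inverse. The spectral empirical and quantile processes are
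$$e_n(s)=N(Q(s))-ns,\qquad u_n(s)=n\rho(Q(s))\big(\lambda_{\lceil ns\rceil}-Q(s)\big),\qquad 0<s<1 .$$
We consider two models.

**(G)** *The Gaussian $\beta$-ensemble*, $\beta>0$. The $\lambda_i$ have joint density proportional to $e^{-\mathcal H}$, where
$$\mathcal H=\frac{\beta n}4\sum_i\lambda_i^2-\beta\sum_{i<j}\log(\lambda_j-\lambda_i).$$
In this case we put $\kappa=0$.

**(W)** *Wigner matrices.* The matrix $H$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with independent centered entries on and above the diagonal. The diagonal entries of $n^{1/2}H$ have a fixed law with variance $2/\beta$. Those above the diagonal have a fixed law with variance 1, and i.i.d. real and imaginary parts if $\beta=2$. Both laws have tails $O(\exp(-x^c))$ for some $c>0$. We put $\kappa=n^2E|H_{12}|^4-1-2/\beta$.

For independent observations, Csörgő and Horváth (1988) found three types of behaviour for $L_p$ functionals with a weight of order $s^{-\nu}$. The limit is a Brownian integral for $\nu<1+p/2$, normal for $\nu=1+p/2$, and a Poisson integral for $\nu>1+p/2$. Their theorems show which part of the sample a Cramér–von Mises type statistic responds to.

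Much less is known for spectra. Central limit theorems at finitely many points, with variance of order $\log n$, were proved by Gustavsson (2005) for $\beta=2$ and by Bourgade, Mody and Pain (2022) for all $\beta$. Linear functionals were treated by Johansson (1998); see Cipolloni and Lopatto (2026) for convergence of the counting function as a random distribution. Dallaporta (2012) and Meckes and Meckes (2013) obtained upper bounds for Wasserstein distances. The closest distributional results concern $p=2$, where Parseval's identity is available. Borda (2023) found the limit law of the quadratic Wasserstein distance for the compact classical groups. Bao and He (2022) found that of the Cramér–von Mises statistic for the unitary group, and of a smoothed version for Wigner matrices.

Here we establish the three types of behaviour for (G) and (W). The separating exponent is $\nu=1$ whatever $p$ is, and below it the limit law depends on $p$ only through a scale factor. To our knowledge the results are new even for the Gaussian unitary ensemble when $p\ne2$ or $\nu\ge1$.

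Approximation by a Gaussian process, the method used for independent observations, is not precise enough here. For light weights our statistics have mean of order $(\log n)^{p/2}$ and standard deviation of order $(\log n)^{p/2-1}$. A bounded change in the process can move them by $(\log n)^{(p-1)/2}$. We therefore show that the microscopic part of the process averages out, by applying a multiscale Poincaré inequality twice.

Section 2 contains the statements and Section 3 the results quoted from the literature. The proofs are in Section 4.

## 2. Results

Let $1\le p<\infty$ and $-\infty<\nu<\infty$. Our weights are
$$w(s)=h(s)\,(s(1-s))^{-\nu},\tag{2.1}$$
where $h$ is positive and continuous on $[0,1]$, continuously differentiable on $(0,1)$, and $s(1-s)h'(s)$ is bounded. The symbol $T_n$ stands for either of
$$\int_{1/n}^{1-1/n}|e_n(s)|^pw(s)\,ds,\qquad \int_{1/n}^{1-1/n}|u_n(s)|^pw(s)\,ds .$$

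Let $Z_0,Z_1,\dots$ be independent standard normal r.v.'s, and put
$$\mu_p=E|Z_0|^p,\qquad \sigma(x)=\Big(\frac{\log x}{\beta\pi^2}\Big)^{1/2}.$$
With $d_k^2=2/(\beta k)$ for $k\ne2$ and $d_2^2=1/\beta+\kappa/2$, define for $0<\theta<\pi$ and $t>0$
$$X(\theta,t)=\frac1\pi\sum_{k\ge1}d_kZ_ke^{-kt}\sin k\theta,\qquad b(\theta)=\Big(\frac2\beta-1\Big)\Big(\frac\theta{2\pi}-\frac14\Big)-\frac\kappa{4\pi}\sin4\theta .$$
Let $\theta=\theta(s)$ be given by $Q(s)=-2\cos\theta$. For $\nu<1$ we shall see that
$$\mathcal X(w)=\lim_{t\downarrow0}\int_0^1\big\{X(\theta,t)^2-EX(\theta,t)^2+2b(\theta)X(\theta,t)\big\}w(s)\,ds\tag{2.2}$$
exists in mean square and is nondegenerate.

**THEOREM 2.1.** *Assume* (G) *or* (W), *and* (2.1) *with $\nu<1$. If $1\le p<\infty$, then $ET_n\sim\mu_p\sigma(n)^p\int_0^1w(s)\,ds$ and*
$$\sigma(n)^{2-p}(T_n-ET_n)\to_{\mathscr D}\tfrac12p\mu_p\,\mathcal X(w).\tag{2.3}$$
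*The variances converge as well. The convergence holds jointly for both processes and for any finitely many such exponents and weights.*

**REMARK 2.1.** For a fixed light weight, the statistics belonging to two values of $p$ thus have correlation tending to 1. For $p<2$ the variance of $T_n$ tends to 0, although its mean tends to infinity.

At the borderline, all scales between the bulk and the edges contribute.

**THEOREM 2.2.** *Assume* (G) *or* (W), *and* (2.1) *with $\nu=1$. If $1<p<\infty$, then*
$$ET_n\sim\frac{2\mu_p}{p+2}\,(h(0)+h(1))\,\sigma(n)^p\log n,$$
$$(\log n)^{(1-p)/2}(T_n-ET_n)\to_{\mathscr D}N(0,\Sigma^2),\tag{2.4}$$
*and the variances converge. Here, with $\zeta$ the Riemann zeta function,*
$$\Sigma^2=\frac{p^2\mu_p^2\,(h(0)^2+h(1)^2)}{4(p-1)(\beta\pi^2)^p}\Big(42\zeta(3)+\frac{3\pi^4(2-\beta)^2}{8\beta}\Big).$$

**REMARK 2.2.** The choice $p=2$, $h=1$ gives the Anderson–Darling statistic of the spectrum, which is therefore asymptotically normal. For $\beta=2$ its variance is asymptotic to $21\zeta(3)\pi^{-4}\log n$. The case $p=\nu=1$ is not treated in this paper. The centering constants $ET_n$ are determined here only to first order.

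For heavy weights the extreme eigenvalues dominate. Let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of the stochastic Airy operator with parameter $\beta$, so that $\{-\Lambda_k\}$ is the Airy$_\beta$ point process. Put $\gamma(t)=(3\pi t/2)^{2/3}$ and
$$\mathcal A_e=\int_1^\infty\big|\#\{k:\Lambda_k\le\gamma(t)\}-t\big|^p\,\frac{dt}{t^\nu},\qquad \mathcal A_u=\int_1^\infty\Big|\frac{\Lambda_{\lceil t\rceil}-\gamma(t)}{\gamma'(t)}\Big|^p\frac{dt}{t^\nu}.$$

**THEOREM 2.3.** *Assume* (G) *or* (W), *and* (2.1) *with $\nu>1$. If $1\le p<\infty$, then*
$$n^{1-\nu}T_n\to_{\mathscr D}h(0)\mathcal A+h(1)\mathcal A',\tag{2.5}$$
*where $\mathcal A,\mathcal A'$ are independent copies of $\mathcal A_e$ or of $\mathcal A_u$, according to the process used. Both integrals are a.s. finite.*

The Wasserstein distance between the spectral distribution and the semicircle law is given by $W_p^p=\int_0^1|\lambda_{\lceil ns\rceil}-Q(s)|^pds$. It corresponds to the weight $w_p=\rho(Q)^{-p}$, for which $\nu=p/3$.

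**COROLLARY 2.1.** *Assume* (G) *or* (W). *If $1\le p<3$, then*
$$n^p\sigma(n)^{2-p}(W_p^p-EW_p^p)\to_{\mathscr D}\tfrac12p\mu_p\,\mathcal X(w_p).$$
*If $p=3$, then*
$$\frac{n^3}{\log n}(W_3^3-EW_3^3)\to_{\mathscr D}N\Big(0,\ \frac{336\,\zeta(3)}{\beta^3\pi^3}+\frac{3\pi(2-\beta)^2}{\beta^4}\Big).$$
*If $3<p<\infty$, then $n^{1+2p/3}W_p^p$ converges in distribution to the sum of two independent copies of $\int_0^\infty|\Lambda_{\lceil t\rceil}-\gamma(t)|^pdt$.*

For instance, for the Gaussian unitary ensemble $n^2(W_2^2-EW_2^2)\to_{\mathscr D}\sum_{k\ge1}(Z_k^2-1)/k$.

## 3. Tools and background

We write $\|\cdot\|_q$ for the norm of $L_q(P)$, and $C,c$ for positive constants independent of $n$ and of the indices. Put
$$s_i=\frac{i-1/2}n,\qquad \gamma_i=Q(s_i)=-2\cos\theta_i,\qquad \delta_i=\frac1{n\rho(\gamma_i)},\qquad \xi_i=\frac{\lambda_i-\gamma_i}{\delta_i},$$
and $\hat\imath=\min(i,n+1-i)$. The explicit form of $\rho$ gives $\sin\theta_i\asymp(\hat\imath/n)^{1/3}$, $\delta_i\asymp n^{-2/3}\hat\imath^{-1/3}$ and $\delta_{i+1}/\delta_i=1+O(1/\hat\imath)$. It also gives
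$$|nF(\lambda_i)-ns_i|\le C(1+|\xi_i|)^{3/2},\qquad nF(\lambda_i)-ns_i=\xi_i+O(\xi_i^2/\hat\imath)\quad\text{if }|\xi_i|\le c\hat\imath.\tag{3.1}$$
Let
$$m(z)=\int\frac{dF(x)}{x-z},\qquad Y(z)=\sum_j\frac1{\lambda_j-z}-nm(z).$$
Then $m^2+zm+1=0$, and $m(-2\cos(\theta+\mathrm it))=e^{\mathrm i\theta-t}$ for $t>0$.

The first result is contained in Theorem 1.1 of Bourgade, Mody and Pain (2022).

**THEOREM 3.1.** *Under* (G) *there is an $\eta_0>0$ such that $\|Y(x+\mathrm i\eta)\|_q\le Cq/\eta$ for all $q\ge1$, $|x|\le2$ and $0<\eta\le\eta_0$.*

The edge limit is due to Ramírez, Rider and Virág (2011).

**THEOREM 3.2.** *Under* (G), *for every $k$,*
$$\big(n^{2/3}(2+\lambda_j),\ n^{2/3}(2-\lambda_{n+1-j})\big)_{j\le k}\to_{\mathscr D}(\Lambda_j,\Lambda_j')_{j\le k},$$
*where $\Lambda'$ is an independent copy of $\Lambda$, and $\Lambda_j\to\infty$ a.s.*

Their Theorem 1.1 is stated for one edge, but its proof gives the joint form. Their Section 5 derives convergence of the eigenvalues pathwise, under tight growth bounds, from convergence of the rescaled partial sums of the diagonal and off-diagonal entries of the tridiagonal model. In their Section 6 the random parts of these sums converge to $(2/\beta)^{1/2}B_1$ and $(2/\beta)^{1/2}B_2$, with independent Brownian motions $B_1,B_2$. Negating the diagonal negates the spectrum. The two edges are therefore driven by $B_2+B_1$ and $B_2-B_1$, which are independent.

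The law (G) is log-concave, and so are its linear images. The following facts are from Borell (1974), Cule and Samworth (2010, Proposition 2), and Brascamp and Lieb (1976), respectively. For convex domains in (c), see Bobkov and Ledoux (2000).

**THEOREM 3.3.** (a) *If a real r.v. $U$ is log-concave and $P(|U|\le M)\ge3/4$, then $\|U\|_q\le CqM$ for all $q\ge1$.*

(b) *If log-concave densities $\phi_n$ on $\mathbb R^k$ converge weakly to the standard normal density $\phi$, then $\sup_xe^{|x|}|\phi_n(x)-\phi(x)|\to0$.*

(c) *Let $\mathcal H$ be smooth on an open convex set, with positive definite Hessian $\mathcal H''$. Under the probability density proportional to $e^{-\mathcal H}$, every square integrable, locally Lipschitz $\Phi$ satisfies $\operatorname{Var}\Phi\le E\langle\nabla\Phi,(\mathcal H'')^{-1}\nabla\Phi\rangle$.*

In (b), concavity of $\log\phi_n$ shows also that the $\phi_n$ are eventually uniformly Lipschitz on the unit ball.

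The last two results are needed only for (W). In both, the laws of the entries may depend on $n$, provided that the tail bound is uniform. An event is called *overwhelming* if its complement has probability $O(n^{-M})$ for every $M$. Put $R(z)=(H-z)^{-1}$. For the next theorem see Erdős, Yau and Yin (2012) and Benaych-Georges and Knowles (2016).

**THEOREM 3.4.** *Assume* (W) *and let $\tau>0$. With overwhelming probability $\max_i|\xi_i|\le n^\tau$ and, for $z=x+\mathrm i\eta$ with $|x|\le5$ and $n^{\tau-1}\le\eta\le1$,*
$$\max_{j,k}\big|R_{jk}(z)-m(z)1\{j=k\}\big|\le n^\tau\Big\{\Big(\frac{\operatorname{Im}m(z)}{n\eta}\Big)^{1/2}+\frac1{n\eta}\Big\}.$$

Dyson's Brownian motion started from the spectrum of $H$ has at time $t$ the law of the spectrum of $e^{-t/2}H+(1-e^{-t})^{1/2}H^0$, where $H^0$ is an independent Gaussian Wigner matrix. The following is a weakened form of Theorem 1.2 of Landon and Xian (2025), which extends a bulk result of Bourgade (2022).

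**THEOREM 3.5.** *Let $\lambda(t)$ and $\lambda'(t)$ be Dyson Brownian motions with the same noise, started from two independent Wigner matrices of the same symmetry class. Let $\tau>0$. With overwhelming probability, for all $i$ and $0<t<1$,*
$$\Big|\frac{\lambda_i(t)-\lambda_i'(t)}{\delta_i}-\frac1\pi\operatorname{Im}\sum_j\frac{\lambda_j(0)-\lambda_j'(0)}{\gamma_j+2\cos(\theta_i+\mathrm it/2)}\Big|\le\frac{n^\tau}{nt^3}.$$

## 4. Proofs

Fix $0<\varepsilon<1$; for Theorem 2.2 we require $\varepsilon<(p-1)/(2p+2)$. Put
$$\ell=\log n,\qquad L=\lfloor e^{(\log\ell)^2}\rfloor,\qquad J=\{i:\hat\imath\ge\exp(\ell^\varepsilon)\},\qquad\sigma_i=\sigma(\hat\imath).$$
A quantity is *negligible* if each of its $L_q$ norms is $O(\ell^{-M})$ for every $M$, uniformly in the indices. Thus $L^{-c}$ and $L^C\exp(-\ell^\varepsilon)$ are negligible. On $J$, every power of $\log L$ is $o(\sigma_i)$. Since $\varepsilon$ can be decreased, estimates proved for indices in $J$ also hold within distance $L^2$ of $J$.

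Let $D=N-nF$ and, for $z=x+\mathrm i\eta$ with $\eta>0$,
$$\Xi(z)=\frac1\pi\int\arg(z-\lambda)\,dD(\lambda)=\frac1\pi\int_\eta^\infty\operatorname{Re}Y(x+\mathrm iy)\,dy.\tag{4.1}$$
With $\kappa_\pm=\max(\pm\kappa,0)$ and $Z_0$ independent of everything else, define
$$\zeta_i^+=\frac{(\kappa_+/2)^{1/2}}\pi Z_0\sin2\theta_i-\frac\kappa{4\pi}\sin4\theta_i,\qquad \zeta_i^-=\frac{(\kappa_-/2)^{1/2}}\pi Z_0\sin2\theta_i.$$

Lemmas 4.1–4.4 concern the *auxiliary model* $\xi=\xi^0+\zeta^+$, where $\xi^0$ comes from (G) and $\kappa$ is any real number. In these lemmas $X$ is formed with $d_2^2=1/\beta+\kappa_+/2$. The auxiliary model is log-concave, and it equals (G) when $\kappa=0$.

**LEMMA 4.1.** *For all $q\ge1$,*
$$\|\xi_i\|_q\le Cq\log(1+\hat\imath),\qquad 1\le i\le n,\tag{4.2}$$
$$\|\xi_i-\xi_j\|_q\le Cq(\log L)^2,\qquad i\in J,\ |i-j|\le L^2.\tag{4.3}$$

**PROOF.** We may take $\kappa=0$. Integrate the bound $|\arctan(1/v)-v/(1+v^2)|\le C/(1+v^2)$, with $v=(x-\lambda)/\eta$, against $dN(\lambda)$ and $n\,dF(\lambda)$. This gives a.s.
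$$|\Xi(x+\mathrm i\eta)+D(x)|\le C\eta|Y(x+\mathrm i\eta)|+Cn\eta\operatorname{Im}m(x+\mathrm i\eta).$$
For $|x|\le2$ and $\eta=\delta(x):=n^{-1}(2-|x|+n^{-2/3})^{-1/2}$, the right side has $L_q$ norm at most $Cq$ by Theorem 3.1.

Join $x+\mathrm i\delta(x)$ to $y+\mathrm i\delta(y)$ by two vertical segments and a horizontal one at height $\eta_0\wedge\max(|x-y|,\delta(x),\delta(y))$. Since $|\nabla\Xi|=|Y|/\pi$, we obtain
$$\|D(x)-D(y)\|_q\le Cq\log\Big(2+\frac{|x-y|}{\delta(x)\wedge\delta(y)}\Big),\qquad|x|,|y|\le2.\tag{4.4}$$

For (4.2) we may assume $i\le(n+1)/2$. Let $x_\pm=\gamma_i\pm M\delta_i\log i$. If $i\ge i_0(M)$, these points lie in $(-2,2)$, and $|\xi_i|>M\log i$ forces $\max_\pm|D(x_\pm)|\ge\frac12M\log i$. By (4.4), $\|D(x_\pm)-D(-2)\|_1\le C\log i$, and $D(-2)$ is tight by Theorem 3.2. Hence $P(|\xi_i|>M\log i)\le1/4$ for large $M$. For $i<i_0$, $\xi_i$ is tight by Theorem 3.2. Now Theorem 3.3(a) gives (4.2).

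For (4.3), apply (4.4) with $q=\log L$ to $\gamma_i$ and the points $\gamma_i+k\delta_i$, $|k|\le3L^2$. By monotonicity of $N$ and $F$, the oscillation of $D$ over the interval they span is at most $C(\log L)^2$ with probability at least $0.9$. By (4.2) and (3.1), with probability tending to 1 the points $\lambda_i,\lambda_j$ lie in this interval and $D(\lambda_j)-D(\lambda_i)=\xi_i-\xi_j+o(1)$. Theorem 3.3(a) applies again. □

When $\kappa=0$, it follows from (4.2) and (3.1) that $\max_i|\xi_i|\le\ell^3$ with overwhelming probability, and that $\|\sup|D|\|_q=O(\ell^5)$.

Split $\{1,\dots,n\}$ into two intervals whose sizes differ by at most 1, and repeat down to singletons. The intervals obtained, including the first, are called *blocks*. For a block $I$ let
$$\delta_I=\min_{i\in I}\delta_i,\qquad v_I(i)=(\delta_I/\delta_i)1\{i\in I\}.$$
Let $\mathcal V$ consist of these vectors and of $v_*=(\sin2\theta_i)_i$, which we attach to the first block. Each $v\in\mathcal V$, extended by zero, has total variation at most $C$.

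The blocks containing both $i$ and $j$ have geometrically increasing sizes, all greater than $|i-j|$. For each of them $v_I(i)v_I(j)\le C(\hat\imath\hat\jmath)^{1/3}\max(\hat\imath,\hat\jmath,|I|)^{-2/3}$. Therefore
$$\sum_{v\in\mathcal V}|v(i)v(j)|\le Ck_{ij},\qquad k_{ij}:=\Big(\frac{\hat\imath\wedge\hat\jmath}{\hat\imath\vee\hat\jmath}\Big)^{1/3}\log\Big(2+\frac{\hat\imath\vee\hat\jmath}{1+|i-j|}\Big).\tag{4.5}$$
Considering separately $\hat\jmath\le\hat\imath/2$, $\hat\jmath\ge2\hat\imath$ and the remaining $j$, we get the first of the bounds
$$\sum_j\frac{k_{ij}+k_{ij}^2}{\hat\jmath}\le C,\qquad\sum_{i,j}(k_{ij}+k_{ij}^2)|x_ix_j|\le C\sum_i\hat\imath x_i^2.\tag{4.6}$$
The second follows from it and $2|x_ix_j|\le x_i^2\hat\imath/\hat\jmath+x_j^2\hat\jmath/\hat\imath$.

The next lemma is our main tool. The convexity of the interaction was used in a related way by Bourgade, Erdős and Yau (2014), and a dyadic picture of $\mathcal H''$ appears heuristically in Tao (2012).

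**LEMMA 4.2.** *If $\Phi$ is locally Lipschitz with polynomially bounded gradient, then*
$$\operatorname{Var}\Phi(\xi)\le C\sum_{v\in\mathcal V}E\langle v,\nabla\Phi(\xi)\rangle^2+C\ell^2\sum_i\|\partial_i\Phi(\xi)\|_4^2.$$

**PROOF.** First let $\kappa=0$. We have
$$\mathcal H''(x,x)=\frac{\beta n}2\sum_ix_i^2+\beta\sum_{i<j}\frac{(x_i-x_j)^2}{(\lambda_i-\lambda_j)^2}.$$
For a block $I$ with halves $I',I''$, let $\Delta_I=\lambda_{\max I}-\lambda_{\min I}$. Write $\bar x_I$ for the average of $x$ over $I$, and $\bar x$ for its overall average. Each pair $i<j$ is separated in exactly one block, so Jensen's inequality gives
$$\mathcal H''(x,x)\ge cn^2\bar x^2+c\sum_I|I|^2\Delta_I^{-2}(\bar x_{I'}-\bar x_{I''})^2.$$
With $y(I)=\sum_{i\in I}y_i$, telescoping along the blocks gives
$$|\langle x,y\rangle|\le|\bar x|\Big|\sum_iy_i\Big|+\sum_I|\bar x_{I'}-\bar x_{I''}|\big(|y(I')|+|y(I'')|\big).$$
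By the Cauchy–Schwarz inequality,
$$\langle y,(\mathcal H'')^{-1}y\rangle\le Cn^{-2}\Big(\sum_iy_i\Big)^2+C\sum_I\frac{\Delta_I^2}{|I|^2}\big(y(I')^2+y(I'')^2\big).$$

Use this in Theorem 3.3(c) with $y_i=\partial_i\Phi/\delta_i$. Then $|y(I')|\le|\langle v_{I'},\nabla\Phi\rangle|/\delta_I$, and likewise for $I''$. Since $\sum_{i\in I}\delta_i\le C|I|\delta_I$ and $\max_{i\in I}\delta_i\le C|I|^{1/3}\delta_I$,
$$\frac{\Delta_I}{|I|\delta_I}\le C+C|I|^{-2/3}\big(|\xi_{\min I}|+|\xi_{\max I}|\big).$$
The constant gives the first term of the lemma. By (4.2), the remainder contributes at most $C\ell^2\sum_I|I|^{-1/3}\sum_{i\in I}\|\partial_i\Phi\|_4^2$, which gives the second.

For general $\kappa$, tensorize with the Gaussian Poincaré inequality for $Z_0$. This adds the vector $v_*$. □

Let $P$ be the probability vector proportional to $(k^2+L^2)^{-1}$ on $|k|\le L^2$, and put $\bar\xi=P*\xi$. For $i\in J$ define
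$$2\sin\theta_i\sinh t_i=L\delta_i,\qquad G_i=X(\theta_i,t_i)+b(\theta_i),\qquad C_{ij}=\operatorname{Cov}(G_i,G_j).$$
The ratio $t_i/\sin\theta_i\asymp L/\hat\imath$ is negligible. Summing the series gives
$$EX(\theta,t)X(\theta',t')=\frac1{2\beta\pi^2}\log\Big(1+\frac{\sin\theta\sin\theta'}{\sinh^2\frac{t+t'}2+\sin^2\frac{\theta-\theta'}2}\Big)+O(\sin\theta\sin\theta'),\tag{4.7}$$
where the last term comes from $d_2$. Consequently
$$C_{ii}=\sigma_i^2+O(\log L),\qquad|C_{ij}|\le Ck_{ij}.\tag{4.8}$$

**LEMMA 4.3.** *Mixed moments of any fixed order of $(\bar\xi_i)_{i\in J}$ and $(G_i)_{i\in J}$ differ negligibly. The $L_1$-Wasserstein distance between the laws of $\bar\xi_i$ and $G_i$ is negligible.*

**PROOF.** Since $P*\zeta^+-\zeta^+$ and $t_i$ are negligible, we may take $\kappa=0$. Let $z_i=-2\cos(\theta_i+\mathrm it_i)$. Then $\operatorname{Im}z_i=L\delta_i$, and $(\operatorname{Re}z_i-\gamma_i)/\delta_i$ is negligible. With the Poisson kernel $\Pi(x)=\pi^{-1}\operatorname{Im}(x-z_i)^{-1}$,
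$$\Xi(z_i)=\sum_jn\int_{(j-1)/n}^{j/n}\int_{Q(s)}^{\lambda_j}\Pi(x)\,dx\,ds.$$
We have $|\gamma_j-z_i|\ge cL\delta_j$ for all $j$. So on the event $\max|\xi_j|\le\ell^3$ the $j$th term equals $\delta_j\Pi(\gamma_j)\{\xi_j+O(\ell^6/L+1/\hat\jmath)\}$. The weights $\delta_j\Pi(\gamma_j)$ with $|j-i|>L^2$ have sum $O(1/L)$. The others equal $P(j-i)$ up to a negligible relative error. Thus $\Xi(z_i)-\bar\xi_i$ is negligible, and it suffices to treat $\Xi(z_i)$.

We use the loop equation of Johansson (1998) as a Stein identity, in the spirit of Lambert, Ledoux and Webb (2019). Let $r=z+2m$, so that $m'=-m/r$, and let $\beta_*=2/\beta-1$. Integration by parts along the vector field $((\lambda_j-z)^{-1})_j$ gives
$$E\Big[\Big(Y+\beta_*\frac{m'}r\Big)\Phi\Big]=\frac2{\beta nr}E\sum_j\frac{\partial\Phi/\partial\lambda_j}{\lambda_j-z}-\frac{E[(Y^2+\beta_*Y')\Phi]}{nr}.\tag{4.9}$$
Take $\Phi=\varphi(\Xi(z_{i_1}),\dots,\Xi(z_{i_k}))$, where $\varphi$ and $\nabla\varphi$ are bounded by a fixed polynomial. Label the indices so that $i=i_1$ has the largest value of $\hat\imath$. Put $z=\operatorname{Re}z_i+\mathrm iy$, take real parts and integrate over $y>L\delta_i$, as in (4.1).

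On this line $|r|\ge c\max(1/(n\delta_i),y)$, $|Y|\le C\sup|D|/y$ and $|Y'|\le C\sup|D|/y^2$. So the last term of (4.9) contributes $O(\ell^C/L)$.

In the middle term, $\partial\Xi(z_{i_l})/\partial\lambda_j=\pi^{-1}\operatorname{Im}(\lambda_j-z_{i_l})^{-1}$. Replacing the sum over $j$ by an integral against $n\,dF$ changes it by at most $C\sup|D|/(yL\delta_{i_l})$. As $\delta_{i_l}\ge\delta_i$, this error also contributes $O(\ell^C/L)$.

The remaining integrals are explicit. With $\tilde m=m(\tilde z)$,
$$\frac1r\int\frac{dF(\lambda)}{(\lambda-z)(\lambda-\tilde z)}=\partial_z\log(1-m\tilde m),\qquad\frac{m'}r=\frac12\partial_z\log(1-m^2).$$
They yield the covariance $(\beta\pi^2)^{-1}\log|(1-m\tilde m)/(1-m\overline{\tilde m})|$, which is $C_{ii_l}$. They also yield the mean $\beta_*\arg(1-m(z_i)^2)/(2\pi)$, which differs negligibly from $b(\theta_i)$. Hence
$$E\big[(\Xi(z_i)-b(\theta_i))\varphi\big]-\sum_lC_{ii_l}E\,\partial_l\varphi\quad\text{is negligible.}$$

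For monomials this is Wick's recursion, and the first claim follows by induction on the degree. For the second, take $k=1$ and let $\varphi$ solve Stein's equation for $N(b(\theta_i),C_{ii})$ and a 1-Lipschitz test function. Such solutions and their derivatives are uniformly bounded. □

By (4.3), (4.8) and Lemma 4.3, $\xi_i/\sigma_i$ and $\bar\xi_i/\sigma_i$ are asymptotically standard normal, uniformly on $J$. The same holds for the pair $(\xi_i/\sigma_i,\xi_j/\sigma_j)$ when $|i-j|\ge(\hat\imath\vee\hat\jmath)/L$, because then $C_{ij}=O(\log L)$. Theorem 3.3(b) therefore applies uniformly to all their densities.

Until the proof of Theorem 2.3, assume that $\nu<1$, or that $\nu=1$ and $p>1$. Put
$$g(x)=\int_{-1/2}^{1/2}|x+y|^pdy,\qquad a_i=\frac{w(s_i)}n,\qquad c_i=p\mu_p\sigma_i^{p-2},\qquad\omega_i=\tfrac12a_ic_i1\{i\in J\},$$
$$S=\sum_{i\in J}a_ig(\xi_i),\qquad V=\sum_i\omega_i\bar\xi_i^2,\qquad B_n^2=\sum_{i\in J}\hat\imath a_i^2c_i^2.$$
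We have $a_i\le C/\hat\imath$ and $a_{i+1}/a_i=1+O(1/\hat\imath)$. Also $B_n^2\asymp\ell^{p-2}$ if $\nu<1$, and $B_n^2\asymp\ell^{p-1}$ if $\nu=1$.

**LEMMA 4.4.** $\operatorname{Var}(S-V)=o(B_n^2)$.

**PROOF.** *Step 1: removing the smoothing.* If $v\in\mathcal V$ is attached to $I$, let $a(v)$ be the largest $a_i$ with $i\in J$ within distance $L^2$ of $I$, or 0 if there is none. Each $i$ is that close to $O(L^2\ell)$ blocks, so
$$\sum_va(v)^2\le CL^2\ell\exp(-\ell^\varepsilon).\tag{4.10}$$
For any sequence $x$, the sum $\sum_i|x_i-(P*x)_i|$ is at most $L^2$ times the total variation of $x$. Hence, for large $n$, each of the sequences
$$va1_J-P*(va1_J),\qquad v\omega-P*(v\omega),\qquad\omega\cdot(v-P*v)\tag{4.11}$$
has absolute sum at most $L^3a(v)$.

For $\Phi=\sum\omega_i\xi_i^2-V$ we have
$$\langle v,\nabla\Phi\rangle=2\langle v\omega-P*(v\omega),\xi\rangle+2\langle\omega\cdot(v-P*v),\bar\xi\rangle.$$
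By Lemma 4.2, (4.2) and (4.10), $\operatorname{Var}\Phi$ is negligible. It remains to treat $\sum_Ja_if_i(\xi_i)$, where $f_i(x)=g(x)-c_ix^2/2$.

*Step 2: two Poincaré inequalities.* The function $g'(x)=|x+\frac12|^p-|x-\frac12|^p$ is locally Lipschitz. Apply Lemma 4.2 to $\sum_Ja_if_i(\xi_i)$, and then to each sum $\sum_Jv(i)a_if_i'(\xi_i)$; compare the second order inequalities of Chatterjee (2009). With $A_i=Ef_i'(\xi_i)$, (4.5) gives, up to a negligible term,
$$\operatorname{Var}\sum_Ja_if_i(\xi_i)\le C\sum_v\langle va1_J,A\rangle^2+C\sum_{i,j\in J}k_{ij}^2a_ia_j\big|Ef_i''(\xi_i)f_j''(\xi_j)\big|.\tag{4.12}$$

As $\sigma\to\infty$, the positive measures $\sigma^{2-p}g''(\sigma x)\,dx$ converge vaguely to the distributional derivative $(|x|^p)''$. Their mass on $[-M,M]$ is at most $C(1+M)^{p-1}$. The integral of the normal density against the limit is $E(Z_0^2-1)|Z_0|^p=p\mu_p$. By Theorem 3.3(b),
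$$Eg''(\xi_i)=c_i(1+o(1)),\qquad Eg''(\xi_i)g''(\xi_j)=c_ic_j(1+o(1)),$$
uniformly for $|i-j|\ge(\hat\imath\vee\hat\jmath)/L$. For these pairs $Ef_i''(\xi_i)f_j''(\xi_j)=o(c_ic_j)$, so by (4.6) they contribute $o(B_n^2)$ to (4.12). The other pairs contribute $O(\ell^C/L)$.

*Step 3: the linear term.* We claim that
$$(P*A)_i=o(c_i)\quad\text{uniformly on }J.\tag{4.13}$$
Write $\sigma=\sigma_i$ and $d=\sigma^{1/3}$. Let $\chi$ be smooth and even, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. Put $\psi(x)=g'(x)\chi(x/d)$.

The function $g'-\psi$ is odd, supported in $[-2d,2d]$ and bounded by $Cd^{p-1}$. On that interval the densities of $G_i$ and of $\xi_j$, $|j-i|\le L^2$, have Lipschitz constant $O(\sigma^{-2})$. For each of these variables, replacing $g'$ by $\psi$ thus changes the expectation by $O(d^{p+1}\sigma^{-2})=o(c_i)$.

Expand $\psi(\xi_j)$ about $\bar\xi_i$ and average with the weights $P(j-i)$. The first order terms cancel exactly. By (4.3), the event $|\xi_j-\bar\xi_i|>(\log L)^3$ has probability $O(L^{-c})$ and contributes negligibly. Outside it we use $|\psi''(x)|\le C|x|^{p-3}1\{|x|\ge d\}$ and the density bound for $\bar\xi_i$. The expected remainder is then at most
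$$C(\log L)^6\int_{d/2}^\infty x^{p-3}\sigma^{-1}e^{-x/\sigma}dx\le C(\log L)^6\sigma^{p-2}/d=o(c_i).$$

By Lemma 4.3 and the moment bounds, $E\psi(\bar\xi_i)-E\psi(G_i)$ is negligible. Since $g'$ is odd,
$$Eg'(G_i)=\int_0^{b(\theta_i)}Eg''(X(\theta_i,t_i)+x)\,dx=c_ib(\theta_i)+o(c_i).$$
Together these estimates give $\sum_jP(j-i)Eg'(\xi_j)=c_ib(\theta_i)+o(c_i)$. By Lemma 4.3, $\sum_jP(j-i)c_jE\xi_j$ differs negligibly from $c_ib(\theta_i)$. This proves (4.13).

Finally,
$$\langle va1_J,A\rangle=\langle va1_J,P*A\rangle+\langle va1_J-P*(va1_J),A\rangle.$$
The squares of the first terms sum to $o(B_n^2)$, by (4.13), (4.5) and (4.6). The squares of the second terms have negligible sum, by (4.10), the bound for (4.11) and $|A_j|\le\ell^C$. □

We now pass to Wigner matrices. The idea of treating the fourth cumulant as an additional random shift is taken from Landon and Sosoe (2022). For random vectors in $\mathbb R^k$, write $U\simeq U'$ if for every $q$ there is a $c>0$ such that $|E\varphi(U)-E\varphi(U')|\le Cn^{-c}$ for all locally Lipschitz $\varphi$ with $|\nabla\varphi(x)|\le(1+|x|)^q$.

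**LEMMA 4.5.** *Let $\xi$ come from* (W), *and $\xi^0$ from* (G) *with the same $\beta$. For every $k$, uniformly in $i_1,\dots,i_k$,*
$$(\xi_{i_l}+\zeta^-_{i_l})_{l\le k}\simeq(\xi^0_{i_l}+\zeta^+_{i_l})_{l\le k}.$$

**PROOF.** By Theorem 3.4, all vectors below have moments $O(n^\tau)$ for every $\tau>0$. For such vectors, $\simeq$ is preserved by adding an independent vector to both sides. It also follows from either of two conditions:

(i) the Lévy distance of the joint distribution functions is $O(n^{-c})$;

(ii) the characteristic functions differ by $O(n^{-c})$ on the ball of radius $n^c$.

To see this, cut $\varphi$ off at $|x|=n^\tau$ and mollify it at scale $n^{-\tau'}$, with $\tau\ll\tau'\ll c$. Then integrate by parts in case (i), and use Fourier inversion in case (ii).

Write $H=\sum_\alpha h_\alpha E_\alpha$, where the $h_\alpha$ are the independent real coordinates of the matrix. From the derivatives of $\log\det(z-H)$,
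$$\partial_\alpha^r\Xi(z)=\pi^{-1}(-1)^{r-1}(r-1)!\operatorname{Im}\operatorname{tr}(E_\alpha R(z))^r.\tag{4.14}$$
Given two Wigner matrices $H,H'$, let $H_y$ take each coordinate independently from $H$ with probability $y$, and otherwise from $H'$, as in Knowles and Yin (2017). Taylor's formula in each coordinate gives
$$\frac d{dy}E\Phi(H_y)=\sum_\alpha\sum_{r=3,4}\frac{Eh_\alpha^r-E(h'_\alpha)^r}{r!}E\partial_\alpha^r\Phi(H_y)+O(Mn^{-1/2}).\tag{4.15}$$
Here $M\ge1$ bounds $|\partial_\alpha^5\Phi|$, with overwhelming probability, when the coordinate $\alpha$ of $H_y$ is replaced by any number of size at most $n^{-2/5}$. In our applications the resolvent identity shows that such a replacement at most doubles $\max|R_{jk}|$. Exceptional events are handled by $\|R(z)\|\le1/\operatorname{Im}z\le n^2$.

*Step 1: adding a Gaussian component.* Let $t=n^{-1/50}$. Any standardized moments $m_3,m_4$ with $m_4\ge1+m_3^2$ are realized by a law on at most three points, bounded in terms of $m_4$. Replace the standardized moments of each coordinate of $H$ by $e^{3t/2}m_3$ and $m_4+(e^{3t}-1)m_3^2$. This gives a Wigner matrix $\tilde H$ with parameter $\kappa+O(t)$. The coordinates of $H'=e^{-t/2}\tilde H+(1-e^{-t})^{1/2}H^0$ have the same first three moments as those of $H$, and fourth moments within $O(tn^{-2})$.

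We compare $H$ and $H'$ by the four moment method of Tao and Vu (2011), applied to the logarithm of the determinant as in Bourgade and Mody (2019). Let $\tau$ be small, $\eta=n^{-1-2\tau}$, $\eta'=n^{-1-\tau}$ and $N_\eta(x)=n-\pi^{-1}\sum_j\arg(x+\mathrm i\eta-\lambda_j)$. By Theorem 3.4, for $|x|\le3$ and with overwhelming probability,
$$N(x-\eta')-\tfrac13\le N_\eta(x)\le N(x+\eta')+\tfrac13,\qquad\max|R_{jk}(x+\mathrm i\eta)|\le Cn^{4\tau}.$$
The last bound uses the fact that $\eta\max|R_{jk}(x+\mathrm i\eta)|$ is nondecreasing in $\eta$.

Take $\Phi=\prod_l\chi(N_\eta(x_l)-i_l)$, where now $\chi$ rises smoothly from 0 to 1 on $[-2/3,-1/3]$. On the same event $\Phi$ lies between the indicators of $\bigcap_l\{\lambda_{i_l}\le x_l-\eta'\}$ and $\bigcap_l\{\lambda_{i_l}\le x_l+\eta'\}$. By (4.14) and (4.15), $E\Phi(H)-E\Phi(H')=O(tn^{C\tau})$. Since $\eta'/\delta_i\le Cn^{-\tau}$, condition (i) holds for the vectors $(\xi_{i_l})$ of $H$ and $H'$.

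*Step 2: reduction to linear statistics.* Run Dyson's Brownian motion, with common noise, from three independent matrices: $\tilde H$ and two Gaussian ones, $H^0$ and $H^{00}$. Let $z_l=-2\cos(\theta_{i_l}+\mathrm it/2)$, which is at distance at least $t^2/4$ from $[-2,2]$.

By Taylor's formula and Theorem 3.4, the linear term in Theorem 3.5 equals the difference of the two initial values of $\Xi(z_l)$, up to $O(n^{-1/2})$. So at time $t$ the first two motions satisfy, with overwhelming probability,
$$\xi_{i_l}=\Upsilon_l+\Xi_{\tilde H}(z_l)+O(n^{-1/2}),\qquad\xi^0_{i_l}=\Upsilon_l+\Xi_{H^0}(z_l)+O(n^{-1/2}).$$
The vector $\Upsilon$ depends only on the third motion, so it is independent of $\tilde H$ and $H^0$. The left sides have the laws belonging to $H'$ and to (G). It therefore suffices to prove
$$(\Xi_{\tilde H}(z_l)+\zeta^-_{i_l})_l\simeq(\Xi_{H^0}(z_l)+\zeta^+_{i_l})_l.\tag{4.16}$$

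*Step 3: comparison of linear statistics.* Apply (4.15) to $\tilde H$, $H^0$ and $\Phi=\exp(\mathrm i\sum_lu_l\Xi(z_l))$. We have $\operatorname{Im}z_l\ge ctn^{-1/3}$ and $\operatorname{Im}m(z_l)\le\operatorname{Im}z_l/t$. So the error in Theorem 3.4 is at most $\Delta=n^{-0.48}$.

The $n$ diagonal coordinates contribute $O((1+|u|)^4n^{-1/2})$. For the others, put $x_\alpha=\operatorname{tr}E_\alpha R=O(\Delta)$. Then
$$\operatorname{tr}(E_\alpha R)^2=2m^2+O(\Delta),\quad\operatorname{tr}(E_\alpha R)^3=3m^2x_\alpha+O(\Delta^2),\quad\operatorname{tr}(E_\alpha R)^4=2m^4+O(\Delta).$$
Up to $O((1+|u|)^3\Delta^2)$, the ratio $\partial_\alpha^3\Phi/\Phi$ is thus a linear combination of the $x_\alpha(z_l)$ and their conjugates. Its coefficients are $O(1+|u|^2)$ and do not depend on $\alpha$.

The off-diagonal sum $\sum_\alpha E(\tilde h_\alpha^3)E_\alpha$ is $n^{-3/2}$ times a bounded combination of the identity, the matrix of ones and $(\operatorname{sgn}(k-j))_{j,k}$. The last matrix has eigenvalues $\mathrm i\cot((2j-1)\pi/(2n))$. So the sum has trace norm $O(\ell n^{-1/2})$. Since $\|R\|\le Cn^{1/3}/t$, the terms with $r=3$ contribute $O((1+|u|)^3n^{-1/8})$.

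The differences of the fourth moments sum to $\kappa/2+O(t)$, and $m(z_l)=e^{\mathrm i\theta_{i_l}}+O(t)$. Hence (4.14) and (4.15) give
$$\frac d{dy}E\Phi(H_y)=\Theta\,E\Phi(H_y)+O((1+|u|)^5t),$$
$$\Theta=-\frac{\mathrm i\kappa}{4\pi}\sum_lu_l\sin4\theta_{i_l}-\frac\kappa{4\pi^2}\Big(\sum_lu_l\sin2\theta_{i_l}\Big)^2.$$
Integrate from 0 to 1 if $\kappa\ge0$, and from 1 to 0 if $\kappa<0$, so that the error is not amplified. For $|u|\le n^{1/500}$ this is condition (ii) for (4.16). □

From here on, $X$ and $G_i$ are formed with the value $d_2^2=1/\beta+\kappa/2$ of Section 2. The bounds (4.7) and (4.8) remain valid.

**LEMMA 4.6.** *Assume* (G) *or* (W). *Mixed moments of any fixed order of $(\bar\xi_i)_{i\in J}$ and $(G_i)_{i\in J}$ differ negligibly, and*
$$\operatorname{Var}(T_n-V)=o(B_n^2),\qquad ET_n\sim\mu_p\sum_{i\in J}a_i\sigma_i^p.$$

**PROOF.** We first transfer the earlier lemmas to (W). Lemma 4.5 gives (4.2), with a constant depending on $q$, and $Eg(\xi_i)\sim\mu_p\sigma_i^p$ uniformly on $J$. It also shows that the mixed moments of $\bar\xi+\zeta^-$ and $G+\zeta^-$ differ negligibly. The independent summand $\zeta^-$ is removed by induction on the order of the moment.

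Let $U(x)$ be $S-V$ evaluated at $\xi+xv_*$, and let $x_0=(\kappa_-/2)^{1/2}Z_0/\pi$. The first two moments of $U(x_0)$ are linear combinations of expectations involving at most four coordinates, with coefficients of absolute sum $O(\ell^C)$. So $\operatorname{Var}U(x_0)=o(B_n^2)$ by Lemmas 4.4 and 4.5. If $\kappa\ge0$, this says that $\operatorname{Var}(S-V)=o(B_n^2)$.

If $\kappa<0$, put $\tilde U(x)=(U(x)-EU(x_0))/B_n$. Then $E\int_{-1}^1\tilde U(x)^2dx\to0$. The function $g$ is convex, and $\sum\omega_i(P*v_*)_i^2\le CB_n$ by the Cauchy–Schwarz inequality. Hence $\tilde U(x)+Cx^2$ is convex. A convex function $f$ satisfies $2f(x)-f(2x)\le f(0)\le\frac12(f(x)+f(-x))$. Averaging over $0<x<r\le1/2$ gives
$$|\tilde U(0)|\le\frac Cr\int_{-1}^1|\tilde U(x)|\,dx+Cr^2.$$
Letting $n\to\infty$ and then $r\to0$, we again get $\operatorname{Var}(S-V)=o(B_n^2)$.

It remains to prove $\|T_n-S\|_2=o(B_n)$ in both models. By (4.2), $\sum_{i\notin J}a_ig(\xi_i)$ is negligible if $\nu<1$, and has $L_2$ norm $O(\ell^{\varepsilon(p+1)})=o(B_n)$ if $\nu=1$. So it suffices to show that
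$$\Big\|T_n-\sum_{i=1}^na_ig(\xi_i)\Big\|_2=\begin{cases}O(n^{-c}),&\nu<1,\\O(1),&\nu=1.\end{cases}\tag{4.17}$$

For $|y|<1/2$ and $1<i<n$ we have $u_n(s_i+y/n)=\xi_i-y+O((1+|\xi_i|)/\hat\imath)$. The $i$th cell thus contributes $a_ig(\xi_i)+O(a_i(1+|\xi_i|)^p/\hat\imath)$. Summing, we obtain (4.17) for the quantile process.

For the empirical process, suppose that $|e_n(s)|\ge k+1$ for an integer $k\ge1$. Then $|nF(\lambda_j)-ns_j|\ge k-\frac12$ for $j=\lceil ns\rceil+k$ or for $j=\lfloor ns\rfloor-k+1$. By (3.1), (4.2) and Markov's inequality,
$$\|e_n(s)\|_q\le C_q\log^2(2+ns(1-s)).\tag{4.18}$$
Let $\Psi(x)=x|x|^p/(p+1)$ and $U_i=F(\lambda_i)$. The process $e_n$ has slope $-n$ between the $U_i$, and $\Psi(e_n)$ jumps by $g(nU_i-ns_i)$ at $U_i$. Integration by parts gives
$$nT_n=\sum_{1/n<U_i\le1-1/n}w(U_i)g(nU_i-ns_i)+\int_{1/n}^{1-1/n}\Psi(e_n)w'\,ds-\big[\Psi(e_n)w\big]_{1/n}^{1-1/n}.$$
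After division by $n$, the last two terms satisfy the bound (4.17), by (4.18).

If $\hat\imath\ge3$ and $|\xi_i|\le c\hat\imath$, then by (3.1) the $i$th summand, divided by $n$, equals $a_ig(\xi_i)+O(a_i(1+|\xi_i|)^{p+1}/\hat\imath)$. The opposite case has probability $O(\hat\imath^{-M})$ for every $M$, and the difference is then at most $C(1+|\xi_i|)^{3p/2}\max_ja_j$. This proves (4.17). □

**PROOF OF THEOREM 2.1.** The formula for the mean follows from Lemma 4.6. Let $V^G=\sum\omega_iG_i^2$. By the same lemma, $T_n-ET_n$ may be replaced by $V-EV$, whose moments differ negligibly from those of $V^G-EV^G$. We have
$$\operatorname{Cov}(G_i^2,G_j^2)=2C_{ij}^2+4b(\theta_i)b(\theta_j)C_{ij}.\tag{4.19}$$
Hence, by (4.8) and (4.6), for every $J'\subset J$,
$$\operatorname{Var}\sum_{i\in J'}\omega_iG_i^2\le C\sum_{i\in J'}\hat\imath a_i^2c_i^2.\tag{4.20}$$

The terms of $\sigma(n)^{2-p}V^G$ with $\hat\imath\le\tau n$ therefore have total variance at most $C\tau^{2-2\nu}+o(1)$. The integral form of (4.6) gives the same bound for the two tails of (2.2), uniformly in $t$.

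On $[\tau,1-\tau]$ the weight is bounded, and uniformly $\sigma_i/\sigma(n)\to1$ and $t_i\to0$. There the covariances (4.7) converge off the diagonal as $t,t'\to0$. They are bounded by $C\log(2+1/|\theta-\theta'|)$, so they and their squares are uniformly integrable. Thus the variances of the sums, those of the integrals in (2.2), and all their covariances have a common limit as $n\to\infty$ and $t\to0$.

It follows that (2.2) exists and that
$$\sigma(n)^{2-p}(V^G-EV^G)\to\tfrac12p\mu_p\mathcal X(w)\quad\text{in }L_2.$$
The limit is nondegenerate, since the first term of (4.19) contributes a positive amount to its variance and the second a nonnegative one.

For Gaussian polynomials of degree two, convergence in $L_2$ implies convergence of all moments. The limit has an exponential moment and is determined by its moments, so (2.3) follows. The same argument applied to linear combinations gives the joint convergence. □

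**PROOF OF THEOREM 2.2.** Lemma 4.6 again gives the mean and reduces the problem to the moments of $V^G-EV^G$. By (4.20), the terms with $\hat\imath\notin[n^\tau,n^{1-\tau}]$ have total variance at most $C(\tau^{p-1}+\tau)\ell^{p-1}$. Between the remaining indices at opposite edges, (4.7) is negligible.

For $n^\tau\le i,j\le n^{1-\tau}$ we have $a_i\sim h(0)/i$ and $b(\theta_i)\to-(2/\beta-1)/4$, while $c_j/c_i$ is bounded. If $\log(j/i)\to y\ne0$, then $c_j/c_i\to1$ and $\theta_j/\theta_i\to e^{y/3}$. By (4.7),
$$C_{ij}\to(\beta\pi^2)^{-1}\log\coth(|y|/6).$$
The function $\log\coth(x/2)=2\sum_{k\text{ odd}}e^{-kx}/k$ is its own inverse on $(0,\infty)$. This gives
$$\int_{-\infty}^\infty\log\coth\frac{|y|}6\,dy=\frac{3\pi^2}2,\qquad\int_{-\infty}^\infty\log^2\coth\frac{|y|}6\,dy=21\zeta(3).$$
Sum (4.19) over $j$, using (4.8) for domination. Treat the right edge in the same way, and let $\tau\to0$. We obtain
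$$\operatorname{Var}V^G\sim\frac{p^2\mu_p^2}4\,(h(0)^2+h(1)^2)\Big(\frac{42\zeta(3)}{\beta^2\pi^4}+\frac3{8\beta}\Big(\frac2\beta-1\Big)^2\Big)\sum_{i=2}^{n}\frac{\sigma(i)^{2p-4}}i\sim\Sigma^2\ell^{p-1}.$$

In distribution, $V^G-EV^G=\sum_k\{x_k(Z_k^2-1)+y_kZ_k\}$, where the $x_k$ are eigenvalues of $(C_{ij}\omega_j)$. By (4.8) and (4.6),
$$\max_k|x_k|\le\max_i\sum_j|C_{ij}|\omega_j\le C\max_{j\in J}c_j=o(B_n).$$
The cumulant of order $r\ge3$ is at most $C_r\max|x_k|^{r-2}\operatorname{Var}V^G=o(B_n^r)$ in absolute value. So all normalized moments converge to those of the normal law, and (2.4) follows. □

**PROOF OF THEOREM 2.3.** Theorem 3.2 holds under (W) as well, by Lemma 4.5, since $\zeta_i^\pm\to0$ when $\hat\imath$ is bounded. The moment bounds (4.2) and (4.18) hold in both models and do not involve the weight.

Substitute $s=t/n$ on the left half of $n^{1-\nu}T_n$ and $s=1-t/n$ on the right half. The parts with $t>M$ have expectation at most
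$$C\int_M^\infty t^{-\nu}\log^{2p}(2+t)\,dt,$$
which tends to 0 as $M\to\infty$, uniformly in $n$.

Uniformly on $1\le t\le M$,
$$n^{2/3}(2+Q(t/n))\to\gamma(t),\qquad n^{1/3}\rho(Q(t/n))\to1/\gamma'(t).$$
Take a Skorohod representation of the convergence in Theorem 3.2. Since $\Lambda_k\to\infty$, the integrands at the left edge converge boundedly, for almost every $t\in[1,M]$, to $h(0)$ times those of $\mathcal A_e$ or $\mathcal A_u$. The same holds at the right edge with $h(1)$ and $\Lambda'$. By Fatou's lemma the limiting integrals have finite expectation. Letting $M\to\infty$ proves (2.5). □

**PROOF OF COROLLARY 2.1.** We have $n^pW_p^p=\int_0^1|u_n|^pw_p\,ds$. Also $\rho(Q(s))\sim(3s/(2\pi^2))^{1/3}$ as $s\downarrow0$, and $|w_p'/w_p|\le C/(s(1-s))$. So $w_p$ satisfies (2.1) with $\nu=p/3$ and $h(0)=h(1)=(2\pi^2/3)^{p/3}$.

By (4.2), the two cells omitted from $T_n$ contribute $O(n^{p/3-1})$ in $L_2$. For $p\le3$ the result now follows from Theorems 2.1 and 2.2, with $\mu_3^2=8/\pi$.

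For $p>3$, include these two cells in the preceding proof. After multiplication by $n^{1-p/3}$ they converge, jointly with the rest, to $\int_0^1|\Lambda_1-\gamma(t)|^pdt$ and its counterpart for $\Lambda'$. Since $h(0)t^{-p/3}=\gamma'(t)^p$, the limit has the stated form. □
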